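# Solvability of the Tikhonov Regularization for Upper Hemicontinuous Quasimonotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which $\varepsilon>0$ the Tikhonov regularization of a variational inequality has a solution, when the mapping is quasimonotone and upper hemicontinuous with nonempty compact convex values. In $\mathbb R^n$ these parameters form an analytic (Suslin) set, although the graph of the mapping need not be analytic. For $n\ge2$, every analytic subset of $(0,\infty)$ occurs for a single-valued mapping satisfying the usual coercivity condition. In an infinite-dimensional Hilbert space, every subset occurs. We also construct one uniquely solvable pseudomonotone problem that becomes unsolvable, for all small $\varepsilon$, under every strongly monotone, locally Hölder regularizer that does not vanish at the solution. Finally, we give conditions under which approximate solutions exist for single-valued mappings.

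## 1. Introduction

Let $K\subset\mathbb R^n$ be nonempty, closed and convex, and let $F:K\to2^{\mathbb R^n}$. The problem GVIP$(F,K)$ asks for $x\in K$ and $x^*\in F(x)$ with

$$\langle x^*,y-x\rangle\ge0,\quad\forall y\in K.\tag{1.1}$$

Its solution set is written SOL$(F,K)$. The Tikhonov method replaces $F$ by $F+\varepsilon I$, where $I$ is the identity. We study the *solvability set*

$$\mathcal E(F,K):=\{\varepsilon>0:\mathrm{SOL}(F+\varepsilon I,K)\ne\emptyset\}.\tag{1.2}$$

In He [1], $F$ is said to have the *variational inequality property* if GVIP$(F,D)$ is solvable for every nonempty compact convex $D\subset K$. The same paper uses the following coercivity condition.

**(A)** For some $r>0$, each $x\in K$ with $\|x\|>r$ admits $y\in K$ such that $\|y\|<\|x\|$ and $\langle x^*,x-y\rangle\ge0$ for all $x^*\in F(x)$.

For mappings with nonempty compact convex values, these two assumptions give a solution of (1.1) [1, Theorem 3.8]. This covers both the upper semicontinuous mappings and, by Aussel and Hadjisavvas [2], the upper hemicontinuous quasimonotone ones. The regularization theory of [1], however, treats only the first class.

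**Theorem 1.1** (see [1, Theorems 4.1 and 4.5]). *If $F$ is upper semicontinuous with nonempty compact convex values and satisfies (A), then $\mathcal E(F,K)=(0,\infty)$. The regularized solutions stay bounded as $\varepsilon\to0+$, and their cluster points solve (1.1).*

Earlier results for single-valued mappings, including pseudomonotone ones, also assume continuity [3–5]. The later work [6] assumes pseudomonotonicity in the sense of Brézis, which is a topological condition. For monotone mappings, upper hemicontinuity is enough [1, Proposition 3.3]. To our knowledge, nobody has asked what $\mathcal E(F,K)$ can be in the second class.

Theorem 4.4 answers this question. For upper hemicontinuous quasimonotone mappings with nonempty compact convex values satisfying (A), the possible solvability sets are exactly:

- $(0,\infty)$, in dimension one;
- the analytic subsets of $(0,\infty)$, in each finite dimension $n\ge2$;
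- all subsets of $(0,\infty)$, in an infinite-dimensional Hilbert space.

For example, a uniquely solvable problem in the plane can have a solvable regularization only for $\varepsilon=1$, or only for irrational $\varepsilon$. Yet the solvability set in $\mathbb R^n$ is always Lebesgue measurable.

The restriction to analytic sets, proved in Theorem 3.2, is the delicate part. For single-valued mappings on $\mathbb R^n$ it follows from a theorem of Zajíček [7] and of Banakh and Maslyuchenko [8]: a function continuous on all lines is of Baire class one. Set-valued mappings have no such regularity, and our conclusion fails if either quasimonotonicity or convexity of the values is dropped.

Section 5 examines two possible remedies: changing the regularizer, and solving the regularized problems approximately.

## 2. Preliminaries

We write $\operatorname{ri}K$ for the relative interior of $K$, $N_K(x)$ for its normal cone at $x$, and $\mathbb N=\{1,2,\dots\}$. A set $U$ is *dense in* an open set $O$ if $O\subset\overline U$. Problem (1.1), condition (A) and the next definition carry over unchanged to real Hilbert spaces.

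**Definition 2.1.** The mapping $F$ is

(i) *quasimonotone* if $\langle x^*,y-x\rangle>0$ implies $\langle y^*,y-x\rangle\ge0$, whenever $x^*\in F(x)$ and $y^*\in F(y)$;

(ii) *pseudomonotone* if the same conclusion follows from $\langle x^*,y-x\rangle\ge0$;

(iii) *upper hemicontinuous* if it is upper semicontinuous along each segment in $K$. For single-valued $F$ we say *hemicontinuous*.

A subset of a Euclidean space is *analytic* if it is empty or a continuous image of $\mathbb N^{\mathbb N}$. We use the following facts from [9]. Borel sets are analytic, and analytic sets are Lebesgue measurable. Analytic sets are preserved by countable unions and intersections, finite products, and continuous images and preimages. A real function on an interval is of *Baire class one*, that is, a pointwise limit of continuous functions, if and only if the preimages of open sets are $F_\sigma$. In particular, a function with countably many discontinuities is of Baire class one.

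All our examples start from the following familiar observation.

**Lemma 2.2.** *Let $T$ be a single-valued monotone mapping on $K$ with $T(b)=0$ for some $b\in K$, and let $g:K\to[0,\infty)$. Then $gT$ is quasimonotone and satisfies (A). If $g>0$, it is pseudomonotone.*

*Proof.* Both monotonicity assertions follow from $\langle T(y),y-x\rangle\ge\langle T(x),y-x\rangle$. In (A), take $y=b$ and $r>\|b\|$. □

Call $U\subset\mathbb R^d$ *linearly open* if it meets every line in a relatively open set. The next lemma adapts the classical category argument for separately continuous functions; see [10] for that subject.

**Lemma 2.3.** *Finitely many linearly open subsets of $\mathbb R^d$, each dense in a nonempty open set $O$, have a common point in $O$.*

*Proof.* A nonempty linearly open set $V$ is nonmeager, because $\mathbb R^d=\bigcup_{k\in\mathbb N}k(V-x)$ for $x\in V$.

We prove the following claim by induction on $d$: if $U,V$ are linearly open, $U$ is dense in an open set $O$, and $V$ meets $O$, then $U\cap V\cap O\neq\emptyset$. For $d=1$, linearly open sets are open, and the claim is clear.

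Let $d\ge2$. After translating and shrinking $O$, we may assume that $0\in V$ and $O=O'\times(-\rho,\rho)$, where $O'$ is an open ball about the origin. The set $\{x'\in O':(x',0)\in V\}$ is nonempty and linearly open, hence nonmeager in $\mathbb R^{d-1}$. It is the union of the sets

$$V_k:=\{x'\in O':\{x'\}\times(-\rho/k,\rho/k)\subset V\},\quad k\in\mathbb N.\tag{2.1}$$

So some $V_k$ is dense in a nonempty open set $B\subset O'$. Choose $(y',s)\in U$ with $y'\in B$ and $|s|<\rho/k$. At height $s$, the section of $V$ is dense in $B$, and the section of $U$ meets $B$. By the induction hypothesis, with the roles exchanged, these sections have a common point in $B$. This proves the claim.

Applying the claim to open subsets of $O$, we see that the linearly open sets dense in $O$ are closed under finite intersections. □

## 3. Analyticity of the Solvability Set

We first extract from an upper hemicontinuous mapping a part with analytic graph that still records its behavior along open families of rays.

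**Proposition 3.1.** *Let $K\subset\mathbb R^n$ be closed and convex with more than one point, and let $F$ be upper hemicontinuous on $K$ with nonempty compact values. There is a mapping $F_0$ with analytic graph and nonempty compact values $F_0(x)\subset F(x)$ that has the following property.*

**(P)** *Let $x\in K$, let $B$ be a nonempty relatively open subset of $\operatorname{ri}K$, and let $C\subset\mathbb R^n$ be closed. Suppose that for each $y\in B$ we have $F(x+t(y-x))\subset C$ for all sufficiently small $t>0$. Then $F_0(x)\cap C\ne\emptyset$.*

*Proof.* Topological notions for subsets of $K$ refer to its affine hull. Let $\mathcal W$ be the family of closed balls in $\mathbb R^n$ with rational centers and positive rational radii. For $W\in\mathcal W$, put

$$\begin{aligned}
V_W&:=\{z\in\operatorname{ri}K:F(z)\cap W=\emptyset\},\qquad O_W:=\operatorname{ri}K\setminus\overline{V_W},\\
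S_W&:=\{x\in K:\text{for some }y\in K,\ x+(y-x)/k\in O_W\text{ for infinitely many }k\in\mathbb N\}.
\end{aligned}\tag{3.1}$$

The set $V_W$ is linearly open by upper hemicontinuity. Since $O_W$ is open, $S_W$ is the projection of a $G_\delta$ subset of $K\times K$, and so is analytic. Define

$$F_0(x):=\mathbb R^n\setminus\bigcup\{\operatorname{int}W:W\in\mathcal W,\ x\notin S_W\}.\tag{3.2}$$

Its values are closed, and its graph is the analytic set

$$\bigcap_{W\in\mathcal W}\Big[(S_W\times\mathbb R^n)\cup\big(K\times(\mathbb R^n\setminus\operatorname{int}W)\big)\Big].\tag{3.3}$$

Let $\xi\notin F(x)$. Choose $W\in\mathcal W$ with $\xi\in\operatorname{int}W$ and $W\cap F(x)=\emptyset$. For each $y\in K$, the set $F(x+(y-x)/k)$ misses $W$ for large $k$, whereas $F(z)$ meets $W$ for every $z\in O_W$. Hence $x\notin S_W$ and $\xi\notin F_0(x)$. Thus $F_0(x)$ is a compact subset of $F(x)$.

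Now let $x,B,C$ be as in (P), and suppose that $F_0(x)\cap C=\emptyset$. By (3.2) and compactness, there are finitely many balls $W_i\in\mathcal W$ such that $x\notin S_{W_i}$ and $F(x)\cap C\subset\Omega:=\bigcup_i\operatorname{int}W_i$. Put

$$U:=\{z\in\operatorname{ri}K:F(z)\subset\Omega\},\qquad Z:=U\cap\bigcap_i\overline{V_{W_i}}.\tag{3.4}$$

The set $U$ is linearly open.

Fix $y\in B$ and let $z_k:=x+(y-x)/k\in\operatorname{ri}K$. The open set $\Omega\cup(\mathbb R^n\setminus C)$ contains $F(x)$, so it contains $F(z_k)$ for large $k$. Since also $F(z_k)\subset C$ for large $k$, we get $z_k\in U$. Moreover, $x\notin S_{W_i}$ gives $z_k\in\overline{V_{W_i}}$ for large $k$. Therefore

$$B\subset\bigcup_{k\in\mathbb N}\big(x+k(Z-x)\big).\tag{3.5}$$

By the Baire theorem, $Z$ is dense in some nonempty open set. Then $U$ and all the $V_{W_i}$ are dense in that set, and Lemma 2.3 gives a point $z$ common to them. The nonempty set $F(z)$ is contained in $\bigcup_iW_i$ and misses every $W_i$, which is impossible.

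This proves (P). Taking $C=\mathbb R^n$ shows that $F_0(x)\ne\emptyset$. □

**Theorem 3.2.** *Let $K\subset\mathbb R^n$ be nonempty, closed and convex, and let $F$ be upper hemicontinuous and quasimonotone on $K$ with nonempty compact convex values. Then $\mathcal E(F,K)$ is analytic.*

*Proof.* For $x\in K$, put

$$J(x):=\{\varepsilon>0:-\varepsilon x\in F(x)+N_K(x)\}.\tag{3.6}$$

Each $J(x)$ is convex, and $\mathcal E(F,K)=\bigcup_{x\in K}J(x)$. We may therefore assume that $K$ has more than one point.

Let $E_1$ be the union of those $J(x)$ that have more than one point. Its components are nondegenerate intervals, so there are countably many of them and $E_1$ is Borel. With $F_0$ from Proposition 3.1, let

$$E_0:=\{\varepsilon>0:-\varepsilon x\in\operatorname{co}F_0(x)+N_K(x)\text{ for some }x\in K\}.\tag{3.7}$$

By Carathéodory's theorem, $E_0$ is a projection of the set of tuples $(\varepsilon,x,\xi_0,\dots,\xi_n,\lambda)$ such that $\varepsilon>0$, $\lambda$ is in the unit simplex, $\xi_i\in F_0(x)$, and $-\varepsilon x-\sum_i\lambda_i\xi_i\in N_K(x)$. Since $N_K$ has closed graph, $E_0$ is analytic. Since $F$ has convex values, $E_0\subset\mathcal E(F,K)$.

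Let $p$ be the point of least norm in $K$. It suffices to prove

$$\mathcal E(F,K)=E_0\cup E_1\cup J(p).\tag{3.8}$$

So let $x\ne p$ and $J(x)=\{\varepsilon\}$. We must show that $\varepsilon\in E_0$.

We have $\langle x,p-x\rangle<0$. It follows that the cone $Q:=N_K(x)+\mathbb R_+x$ is closed. Indeed, if $\nu_k+s_kx$ converges, where $\nu_k\in N_K(x)$ and $s_k\ge0$, then taking inner products with $p-x$ shows that $(s_k)$ is bounded. We claim that

$$\operatorname{co}F_0(x)\cap(-Q)\ne\emptyset.\tag{3.9}$$

Suppose not. Strong separation gives a vector $v$ in the polar cone of $N_K(x)$ with $\langle x,v\rangle\le0$ and $\max_{\xi\in F_0(x)}\langle\xi,v\rangle<0$. Adding a small positive multiple of $p-x$ makes both inequalities strict. The polar cone is the closure of $\mathbb R_+(\operatorname{ri}K-x)$. After approximating and rescaling, we may thus assume that $v=y_0-x$ with $y_0\in\operatorname{ri}K$ and that, for some $\delta>0$,

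$$\langle x,v\rangle<0,\qquad\max_{\xi\in F_0(x)}\langle\xi,v\rangle<-\delta.\tag{3.10}$$

Choose $M>\max_{\xi\in F(x)}\|\xi\|$ and let

$$B:=\{y\in\operatorname{ri}K:\|y-y_0\|<\delta/M,\ \langle x,y-x\rangle<0\}.\tag{3.11}$$

Write $-\varepsilon x=x^*+\nu$ with $x^*\in F(x)$ and $\nu\in N_K(x)$. For $y\in B$,

$$\langle x^*,y-x\rangle=-\varepsilon\langle x,y-x\rangle-\langle\nu,y-x\rangle>0.\tag{3.12}$$

By quasimonotonicity, $\langle z^*,y-x\rangle\ge0$ for all $t\in(0,1]$ and $z^*\in F(x+t(y-x))$. For small $t$, upper hemicontinuity gives $\|z^*\|<M$, and hence $\langle z^*,v\rangle\ge-\delta$. Property (P), with $C=\{\xi:\langle\xi,v\rangle\ge-\delta\}$, now contradicts (3.10). This proves (3.9).

Consequently, for some $s\ge0$,

$$-sx\in\operatorname{co}F_0(x)+N_K(x)\subset F(x)+N_K(x).\tag{3.13}$$

By convexity, $J(x)$ contains every number strictly between $s$ and $\varepsilon$. Hence $s=\varepsilon$ and $\varepsilon\in E_0$. □

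A standard multiplier argument gives one more restriction in the pseudomonotone case.

**Proposition 3.3.** *If the mapping in Theorem 3.2 is pseudomonotone, then $\mathcal E(F,K)\ne\emptyset$.*

*Proof.* If the point $p$ of least norm in $K$ solves (1.1), it solves every regularized problem. Suppose that it does not. By Minty's lemma, SOL$(F,K)$ consists of the $x\in K$ with $\langle y^*,y-x\rangle\ge0$ for all $y\in K$ and $y^*\in F(y)$, so it is closed. Hence it misses $D:=\{x\in K:\|x\|\le r\}$ for some $r>\|p\|$.

By the variational inequality property, there are $x\in D$ and $x^*\in F(x)$ with $-x^*\in N_D(x)$. Since $\|p\|<r$, the sum rule for normal cones gives $-x^*\in N_K(x)+\varepsilon x$ for some $\varepsilon\ge0$. As $x\notin\mathrm{SOL}(F,K)$, we have $\varepsilon>0$. □

## 4. The Tikhonov Regularization with a Prescribed Solvability Set

Let $n\ge2$ and $\gamma(t):=(t,t^2,\dots,t^n)$. The next lemma combines two classical ideas, for which see [10]. One is Baire's construction of a separately continuous function with a given diagonal. The other, used in examples of Genocchi–Peano type, is that continuity on affine subspaces does not control the values along a curve.

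**Lemma 4.1.** *Let $h:\mathbb R\to[0,\infty)$ be of Baire class one. There is $g:\mathbb R^n\to[0,\infty)$ with $g\circ\gamma=h$ that is positive off $\gamma(\mathbb R)$ and whose restriction to every hyperplane is continuous.*

*Proof.* By piecewise linear approximation, $h$ is a pointwise limit of positive Lipschitz functions $h_0=1,h_1,h_2,\dots$. Repeating terms, we may assume that $h_k$ is $k$-Lipschitz. For $\lambda\in[k,k+1]$, put $h_\lambda:=(k+1-\lambda)h_k+(\lambda-k)h_{k+1}$. Then $h_\lambda$ is $\lambda$-Lipschitz, $h_\lambda(t)$ is continuous in $(\lambda,t)$, and $h_\lambda\to h$ pointwise as $\lambda\to\infty$.

Let $d(x):=\|x-\gamma(x_1)\|$. When $d(x)>0$, put $\lambda(x):=d(x)^{-1/(n+1)}$. Define

$$g(x):=\begin{cases}h(x_1),&d(x)=0,\\ h_{\lambda(x)}(x_1),&d(x)>0.\end{cases}\tag{4.1}$$

This function is positive and continuous off the closed set $\gamma(\mathbb R)$.

Let $\Pi=\{x:\langle c,x\rangle=c_0\}$, with $\|c\|=1$, be a hyperplane through $\gamma(t_0)$. The polynomial $\langle c,\gamma(t)\rangle-c_0$ is nonzero and has degree at most $n$. So there is $\kappa>0$ such that, for $x\in\Pi$ near $\gamma(t_0)$,

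$$\kappa|x_1-t_0|^n\le|\langle c,\gamma(x_1)\rangle-c_0|\le d(x).\tag{4.2}$$

For such $x\neq\gamma(t_0)$ we have $d(x)>0$ and

$$|g(x)-h(t_0)|\le\kappa^{-1/n}d(x)^{\frac1n-\frac1{n+1}}+|h_{\lambda(x)}(t_0)-h(t_0)|.\tag{4.3}$$

Both terms tend to zero as $x\to\gamma(t_0)$ in $\Pi$. □

**Theorem 4.2.** *Let $n\ge2$, and let $\eta:(0,1)\to[0,\infty)$ be of Baire class one. There is a quasimonotone $F:\mathbb R^n\to\mathbb R^n$, continuous on every hyperplane and satisfying (A), such that*

$$\mathrm{SOL}(F+\varepsilon I,\mathbb R^n)=\{\gamma(t):0<t<1,\ \eta(t)=\varepsilon\},\quad\forall\varepsilon>0.\tag{4.4}$$

*If $\eta>0$, then $F$ is pseudomonotone and $\mathrm{SOL}(F,\mathbb R^n)=\{\gamma(1)\}$.*

*Proof.* Let $T(x):=(x_1-1,\,x_2-x_1,\dots,\,x_n-x_{n-1})$. It is monotone, because for $v=x-y$,

$$2\langle T(x)-T(y),v\rangle=v_1^2+v_n^2+\sum_{j=2}^n(v_j-v_{j-1})^2.\tag{4.5}$$

For $\mu\ge0$, the only zero of $T+\mu I$ is $\gamma(1/(1+\mu))$.

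Put $h(t):=t\eta(t)/(1-t)$ on $(0,1)$ and $h(t):=1$ elsewhere. Then $h$ is of Baire class one. Take $g$ from Lemma 4.1 and set $F:=gT$. In view of Lemma 2.2, only (4.4) remains to be checked.

Suppose that $g(x)T(x)+\varepsilon x=0$. If $g(x)=0$, then $x=0$, contrary to $g(0)=1$. So $x$ is a zero of $T+\mu I$ with $\mu=\varepsilon/g(x)>0$. Hence $x=\gamma(t)$ with $t\in(0,1)$ and $\mu=(1-t)/t$, and $\varepsilon=\mu h(t)=\eta(t)$. Conversely, $F(\gamma(t))=-\eta(t)\gamma(t)$ for every $t\in(0,1)$. □

**Theorem 4.3.** *Let $H$ be an infinite-dimensional real Hilbert space, and let $E\subset(0,\infty)$. There is a quasimonotone $F:H\to H$, continuous on finite-dimensional subspaces and satisfying (A), with $\mathcal E(F,H)=E$. If $E\ne\emptyset$, then $F$ can be taken pseudomonotone with exactly one zero.*

*Proof.* Take an orthonormal sequence $(e_j)$, and put

$$Sx:=\sum_j\langle x,e_j\rangle e_{j+1},\qquad T(x):=2x-Sx-e_1,\qquad\Gamma(t):=\sum_jt^je_j.\tag{4.6}$$

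Since $\|S\|=1$, the mapping $T$ is strongly monotone. For $\mu\ge0$, the only zero of $T+\mu I$ is $\Gamma(1/(2+\mu))$. The vectors $\Gamma(t)$, $0<t<1/2$, are linearly independent by the Vandermonde determinant. So a linear functional $\ell$ on $H$, not necessarily continuous, can be prescribed arbitrarily on them.

If $E\neq\emptyset$, choose a surjection $\eta:(0,1/2)\to E$, prescribe $\ell(\Gamma(t))=\log\big(t\eta(t)/(1-2t)\big)$, and put $g:=e^\ell$. If $E=\emptyset$, let $\eta:=0$, prescribe $\ell(\Gamma(t))=-1$, and put $g:=|1+\ell|$.

In both cases $g$ is continuous on finite-dimensional subspaces, $g(0)=1$, and $F:=gT$ satisfies $F(\Gamma(t))=-\eta(t)\Gamma(t)$. As in the preceding proof, the zeros of $F+\varepsilon I$ are exactly the points $\Gamma(t)$ with $\eta(t)=\varepsilon$. Lemma 2.2 completes the proof. □

We can now answer the question of the introduction.

**Theorem 4.4.** *Let $H\ne\{0\}$ be a real Hilbert space, and let $E\subset(0,\infty)$. The following are equivalent.*

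(i) *$E=\mathcal E(F,K)$ for some nonempty closed convex $K\subset H$ and some upper hemicontinuous quasimonotone $F$ with nonempty compact convex values that satisfies (A).*

(ii) *Either $\dim H=1$ and $E=(0,\infty)$, or $2\le\dim H<\infty$ and $E$ is analytic, or $\dim H=\infty$.*

*In (i), one can take $K=H$ and $F$ single valued. If $E\ne\emptyset$, one can also take $F$ pseudomonotone with exactly one zero.*

*Proof.* In dimension one, upper hemicontinuity is upper semicontinuity. So Theorem 1.1 forces $E=(0,\infty)$, and $F=I$ realizes this set. The infinite-dimensional case is Theorem 4.3.

Let $2\le\dim H<\infty$. Theorem 3.2 gives (i)$\Rightarrow$(ii). For the converse we use Theorem 4.2, taking $\eta=0$ if $E=\emptyset$. Otherwise, let $\phi:\mathbb N^{\mathbb N}\to E$ be a continuous surjection. We use a classical coding, going back to Sierpiński. Every $t\in(0,1]$ has a unique expansion

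$$t=\sum_{j=1}^\infty2^{-(k_1+\dots+k_j)},\quad k_j\in\mathbb N.\tag{4.7}$$

Every sequence $(k_j)$ occurs, and it depends continuously on $t$ at each point that is not a dyadic rational. Put $\eta(t):=\phi(k_2,k_3,\dots)$. Then $\eta$ maps $(0,1)$ onto $E$ and has only countably many discontinuities, so Theorem 4.2 applies. □

**Remark 4.5.** Condition (A) passes from $F$ to $F+\varepsilon I$. By [1, Theorem 3.8], the mapping $F+\varepsilon I$ of Theorem 4.2 therefore lacks the variational inequality property whenever $\varepsilon$ is not a value of $\eta$. Thus "monotone" cannot be weakened to "pseudomonotone" in [1, Proposition 3.3], even when the other summand is $\varepsilon I$.

**Remark 4.6.** The convergence assertion of Theorem 1.1 fails as well. For $\eta(t)=t/(1-t)$, every regularized problem has the unique solution $\gamma(\varepsilon/(1+\varepsilon))$. It tends to the origin as $\varepsilon\to0+$, while the only solution of the original problem is $(1,\dots,1)$.

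**Remark 4.7.** The following examples explain the hypotheses of Theorem 3.2. Let $F_1$ be the mapping of Theorem 4.2 for $\eta=1$, so that $F_1(\gamma(t))=-\gamma(t)$ for $t\in(0,1)$. Enlarging its values on a bounded set that meets each line in finitely many points preserves upper hemicontinuity and (A).

(a) Let $S\subset(0,1)$ be nonanalytic, and replace the value at $\gamma(t)$, $t\in S$, by the segment $[-2\gamma(t),-\gamma(t)]$. The new mapping $F$ satisfies the hypotheses of Theorem 3.2. However, $\mathrm{SOL}(F+2I,\mathbb R^n)=\gamma(S)$, so neither this set nor the graph of $F$ is analytic.

(b) Let $E\subset(0,\infty)$ be any set containing $1$, and let $\sigma:(0,1)\to E$ be onto. Replace the value at $\gamma(t)$ by $\{-\gamma(t),-\sigma(t)\gamma(t)\}$. The new mapping is pseudomonotone with compact values, and its solvability set is $E$. So convexity of the values cannot be dropped.

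(c) Take a small circular arc near $(0,1,0,\dots,0)$, on which $F_1(x)\notin\mathbb Rx$. Let $\sigma$ map this arc onto the set $E$ of (b), and replace the value at each point $x$ of the arc by $[F_1(x),-\sigma(x)x]$. The values are compact and convex, and the solvability set is again $E$. So quasimonotonicity cannot be dropped.

## 5. Other Regularizers and Approximate Solutions

The mappings of Section 4 are adapted to the regularizer $I$. One might hope to restore solvability by using $x\mapsto x-a$, or another strongly monotone mapping, or by accepting a small error. The next theorem shows that these remedies can fail for a mapping with a single discontinuity.

For single-valued $F$ and $\delta\ge0$, call $x\in K$ a *$\delta$-solution* of GVIP$(F,K)$ if $\langle F(x),y-x\rangle\ge-\delta$ for all $y\in K$. Let $e_1:=(1,0,\dots,0)$.

**Theorem 5.1.** *Let $n\ge2$. There is a pseudomonotone, hemicontinuous, locally bounded $F:\mathbb R^n\to\mathbb R^n$, continuous off the origin, with the following properties. For every closed convex $K$ with $0\in\operatorname{int}K$, condition (A) holds and $\mathrm{SOL}(F,K)=\{0\}$. Moreover, let $G:K\to\mathbb R^n$ be strongly monotone, with $G(0)\ne0$ and $\|G(x)-G(0)\|=O(\|x\|^\alpha)$ as $x\to0$ for some $\alpha>0$. Then:*

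(i) *GVIP$(F+\varepsilon G,K)$ has no solution for all sufficiently small $\varepsilon>0$;*

(ii) *if $G(0)\notin\mathbb Re_1$, there is $c>0$ such that it has no $c\varepsilon$-solution for all sufficiently small $\varepsilon>0$.*

*Proof.* Let $w(t):=(1,t,\dots,t^{n-1})$ and $p_x(t):=\langle w(t),x\rangle$. Define

$$T(x):=\int_0^1\operatorname{sgn}(p_x(t))\,\big(|p_x(t)|-e^{-1/t}\big)_+\,w(t)\,dt.\tag{5.1}$$

This is the gradient of the convex $C^1$ function $\frac12\int_0^1(|p_x(t)|-e^{-1/t})_+^2\,dt$. So $T$ is continuous, monotone and odd. For $x\ne0$, the nonzero polynomial $p_x$ satisfies $|p_x(t)|>e^{-1/t}$ for small $t>0$, and hence $\langle T(x),x\rangle>0$. For $x\ne0$, put

$$\theta(x):=\operatorname{dist}\Big(\frac{T(x)}{\|T(x)\|},\mathbb Re_1\Big),\qquad\chi(x):=\theta(x)\log\frac1{\|x\|}.\tag{5.2}$$

We compute the limit of the even function $\chi$ at the origin along a line $\mathbb Rv$, where $\|v\|=1$. Replacing $v$ by $-v$ if necessary, write $p_v(t)=\beta t^m(1+O(t))$ with $\beta>0$ and $m\ge0$. Let $x=e^{-L}v$ with $L$ large. Since $|p_v|\le\sqrt n$ on $[0,1]$, the integrand in (5.1) vanishes for $t\ge2/L$. Also $p_v>0$ on $(0,2/L)$. Substituting $t=\tau/L$ and using dominated convergence, we find that, as $L\to\infty$,

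$$e^LL^{m+j}T_j(x)=\int_0^2\Big(L^mp_v(\tau/L)-L^me^{L(1-1/\tau)}\Big)_+\tau^{j-1}\,d\tau\longrightarrow\frac\beta{m+j}\tag{5.3}$$

for $j=1,\dots,n$. It follows that

$$\chi(e^{-L}v)\longrightarrow\frac{m+1}{m+2}\in\big[\tfrac12,1\big).\tag{5.4}$$

Choose a continuous $\varphi:\mathbb R\to[0,1]$ equal to $0$ on $[1/3,1]$ and to $1$ outside $(1/4,2)$. Define

$$g(0):=1,\qquad g(x):=1+\frac{\varphi(\chi(x))}{\|T(x)\|}\quad(x\ne0),\qquad F:=gT.\tag{5.5}$$

The function $g$ is continuous off the origin. By (5.4), on each line through the origin it equals $1$ near the origin. So $g$ and $F$ are hemicontinuous. Also $\|F\|\le\|T\|+1$, so $F$ is locally bounded. Lemma 2.2 gives pseudomonotonicity and (A). Since $\langle F(x),x\rangle>0$ for $x\ne0$, the origin is the only solution.

If (i) or (ii) fails, there are $\varepsilon_k\to0+$ and $\delta_k$-solutions $x_k$ of GVIP$(F+\varepsilon_kG,K)$ with $\delta_k/\varepsilon_k\to0$. In the case of (i), we have $\delta_k=0$. Let $\mu>0$ be a modulus of strong monotonicity of $G$. Testing with $y=0$ gives

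$$0\le\langle T(x_k),x_k\rangle\le\langle F(x_k),x_k\rangle\le\delta_k+\varepsilon_k\big(\|G(0)\|\,\|x_k\|-\mu\|x_k\|^2\big).\tag{5.6}$$

Thus $(x_k)$ is bounded and $\langle T(x_k),x_k\rangle\to0$, so $x_k\to0$. For large $k$, the set $K$ contains a closed ball of fixed radius $\rho>0$ about $x_k$. Hence

$$\|F(x_k)+\varepsilon_kG(x_k)\|\le\delta_k/\rho,\qquad F(x_k)/\varepsilon_k\longrightarrow-G(0)\ne0.\tag{5.7}$$

For large $k$, therefore, $x_k\ne0$ and $\varphi(\chi(x_k))\le\|F(x_k)\|<1$. This forces

$$\tfrac14<\chi(x_k)<2.\tag{5.8}$$

The upper bound gives $\theta(x_k)\to0$, and then (5.7) gives $G(0)\in\mathbb Re_1$. This proves (ii).

If $\delta_k=0$, then $F(x_k)=-\varepsilon_kG(x_k)$ for large $k$. Since $G(0)\in\mathbb Re_1$,

$$\theta(x_k)\le\frac{\|G(x_k)-G(0)\|}{\|G(x_k)\|}=O(\|x_k\|^\alpha).\tag{5.9}$$

So $\chi(x_k)\to0$, contrary to (5.8). This proves (i). □

In particular, for this mapping the regularizer $x\mapsto x-a$ works for small $\varepsilon$ only when $a$ is already the solution. The obstruction to approximate solvability disappears if $F$ is bounded and continuous at its zeros.

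**Theorem 5.2.** *Let $F$ be single valued, hemicontinuous and quasimonotone on an open convex subset of $\mathbb R^n$ containing the nonempty compact convex set $D$. Suppose that $F|_D$ is bounded and is continuous at each of its zeros. Then GVIP$(F+G,D)$ has a $\delta$-solution for every continuous $G:D\to\mathbb R^n$ and every $\delta>0$.*

*Proof.* We first recall why $u:=F/\|F\|$ is continuous on the set where $F\ne0$; compare [11]. Let $x_k\to x$ in this set, with $u(x_k)\to\bar u$. Suppose that $\langle F(x),v\rangle<0$. For small $t>0$, the point $z=x+tv$ satisfies $\langle F(z),x-z\rangle>0$. Hence $\langle F(z),x_k-z\rangle>0$ for large $k$, and quasimonotonicity gives $\langle u(x_k),x_k-z\rangle\ge0$. In the limit, $\langle\bar u,v\rangle\le0$. As this holds for all such $v$, the unit vector $\bar u$ equals $u(x)$.

Choose $\rho>0$ with $\rho\operatorname{diam}D\le\delta/2$. Let $g:=(\|F\|-\rho)_+$, and let $C$ be the closure of $\{x\in D:g(x)>0\}$. By hypothesis, $C$ contains no zero of $F$. By the Tietze theorem, $u|_C$ extends to a continuous $\tilde u:D\to\mathbb R^n$. Then $\|F-g\tilde u\|\le\rho$ on $D$.

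Fix $M>\sup_Dg$ and put

$$\Theta:=\Big\{(x,s)\in D\times[0,M]:\max_{y\in D}\langle s\tilde u(x)+G(x),x-y\rangle<\delta/2\Big\}.\tag{5.10}$$

Browder's theorem [12] states that, for continuous $f:D\times[0,M]\to D$, the set $\{(x,s):f(x,s)=x\}$ has a connected subset meeting both $D\times\{0\}$ and $D\times\{M\}$. Apply it to the metric projection $f(x,s)$ of $x-s\tilde u(x)-G(x)$ onto $D$. All pairs with $f(x,s)=x$ lie in $\Theta$.

Since $\Theta$ is relatively open in a convex set, its components are polygonally connected. Thus $\Theta$ contains a polygonal path from $s=0$ to $s=M$. Along this path $g(x)-s$ is continuous, by hemicontinuity. It is nonnegative at the first endpoint and negative at the last. So $(x,g(x))\in\Theta$ for some $x\in D$. As $\|F(x)-g(x)\tilde u(x)\|\le\rho$, this $x$ is a $\delta$-solution. □

**Remark 5.3.** Neither additional hypothesis in Theorem 5.2 can be omitted. Let $B$ be the closed unit ball. Theorem 5.1(ii), with $K=B$, shows that continuity at the zeros is needed. For boundedness, take $T$ and $g$ from (5.1) and (5.5), and consider $(x,s)\mapsto g(x)(T(x),1)$ on $\mathbb R^{n+1}$. This mapping is hemicontinuous and pseudomonotone, and it has no zeros. On $B\times\{0\}$, its perturbation by $(\varepsilon G(x),0)$ gives the same problem as in Theorem 5.1(ii).
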